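# A Strict Hierarchy between Strategy Logic and Updatable Strategy Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updatable Strategy Logic (USL) lets an agent follow several strategies at once. Chareton, Brunel and Chemouil showed that it is strictly more expressive than Strategy Logic (SL). We study the fragments $\mathrm{USL}_k$, in which each agent follows at most $k$ strategies at a time, over non-blocking alternating transition systems that may be non-deterministic. The fragment $\mathrm{USL}_1$ is SL with a path quantifier. We prove that $\mathrm{USL}_{k+1}$ is strictly more expressive than $\mathrm{USL}_k$ for every $k\ge1$, already on finite deterministic models with two agents.

We also locate the source of this power. For a finite model, we give a necessary and sufficient condition for its $\mathrm{USL}_k$ theory to determine its USL theory. Moreover, USL translates into $\mathrm{USL}_1$ in polynomial time over the models, finite or not, in which a state where the agents influence the next value of an atom always remains reachable.

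## 1 Introduction

Logics for multi-agent systems differ in what becomes of a strategy once it has been chosen. In ATL* [1], the next strategy quantifier discards it. In ATL with strategy contexts [2, 10] and in SL [11], it lasts until the same agent receives another one. In USL, due to Chareton, Brunel and Chemouil [4, 5], it lasts until it is explicitly revoked, and a new binding $(a\triangleright x)$ only narrows the current choices of agent $a$.

The main result of [4] is that USL is strictly more expressive than SL. Its witness is *sustainable control*, interpreted over non-deterministic models. This is the case $k=1$ of

$$\psi_k:=\langle\!\langle x_1\rangle\!\rangle(a\triangleright x_1)\cdots\langle\!\langle x_k\rangle\!\rangle(a\triangleright x_k)\,\Box\big(\langle\!\langle y\rangle\!\rangle(a\triangleright y)\mathbf X p\wedge\langle\!\langle y\rangle\!\rangle(a\triangleright y)\mathbf X\neg p\big).$$

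That result raises three questions. Does the separation hold on deterministic models, for which SL was designed? Does every further update add power? On which models do updates matter at all?

For the first two questions, consider

$$\omega_k:=[\![y]\!][\![x_1]\!]\cdots[\![x_k]\!]\big((a\triangleright y)\mathbf Xp\to(a\triangleright x_1)\cdots(a\triangleright x_k)(a\triangleright y)\mathbf Xp\big).$$

It says that any strategy enforcing $\mathbf Xp$ still does so after $k$ earlier commitments. In the table below, agent $a$ picks a row and agent $b$ a column. An entry $\varepsilon$ in column $j$ leads to a sink $(j,\varepsilon)$, and $p$ holds in all sinks except $(0,1)$.

| | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $R_1$ | 1 | 0 | 1 | 1 |
| $S_1$ | 0 | 1 | 1 | 0 |
| $S_2$ | 0 | 1 | 0 | 1 |
| $S_3$ | 0 | 1 | 0 | 0 |

The rows $S_i$ all enforce $p$, and SL cannot detect the removal of $S_3$. But $S_3$ is the only one that shares no sink with $R_1$. Hence $\omega_1$ is false here and becomes true when $S_3$ is removed. Proposition 2 extends this example to every $k$, and Proposition 3 shows that the sentences $\psi_k$ also separate all levels.

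For the third question, call a state *dead* if no choice made from it onwards has an observable effect, and *live* otherwise. Proposition 1 shows that SL can use its own strategies to mark live states, and so compute intersections of choices. Proposition 4, our main result, gives an exact criterion for finite models. Further updates add information precisely when some reachable choice contains a dead state together with a state that is live or not bisimilar to it.

Section 2 fixes the definitions and the assumptions on models. Section 3 proves the four propositions.

## 2 Syntax and semantics

We use the semantics of [4]. The sets $Ag$ of agents and $At$ of atoms are finite and non-empty.

**Definition 1.** A *non-deterministic alternating transition system* (NATS, or *model*) $\mathcal M$ has a set $M$ of states, a valuation $v:M\to\mathcal P(At)$, and a non-empty family $Ch(a,s)\subseteq\mathcal P(M)$ of *choices* for each agent $a$ and state $s$. A *move* at $s$ selects one choice for each agent. Its *cell* is the intersection of these choices.

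All models are assumed *non-blocking*: cells are non-empty, and $\bigcup Ch(a,s)$ is the same set $Succ(s)$ for all agents. A model is *deterministic* if its cells are singletons.

The non-blocking assumption is slightly stronger than the one in [4], and ensures that outcomes exist. It also implies that every successor lies in a cell. In a pointed model $(\mathcal M,s_0)$, *reachable* means reachable from $s_0$.

A *track* is a finite non-empty sequence of states that follows $Succ$, and a *path* is an infinite one. The *trace* of a path is its sequence of valuations. We identify the children of a track with the successors of its last state, and apply properties of states to tracks through their last state. A *strategy* maps each track to a move at its last state. An *assignment* $\alpha$ maps variables to strategies.

A *commitment* is a sequence $\kappa=(A_1,x_1)\cdots(A_n,x_n)$ of pairs of a coalition and a variable. Pairs with an empty coalition have no effect and are dropped. Given $\alpha$ and a track $\tau$ ending in $s$, let $C_j$ be the intersection of the choices that the move $\alpha(x_j)(\tau)$ gives to the agents of $A_j$. Put $O_0=Succ(s)$ and

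$$O_j=\begin{cases}O_{j-1}\cap C_j&\text{if this set is non-empty (the pair is \emph{accepted}),}\\ O_{j-1}&\text{otherwise.}\end{cases}\tag{1}$$

A *$\kappa$-outcome* from $\tau$ is an infinite continuation of $\tau$ each of whose steps goes into the set $O_n$ of the current track.

USL has atoms, Boolean connectives, $\mathbf X$, $\mathbf U$, the strategy quantifier $\langle\!\langle x\rangle\!\rangle$ with dual $[\![x]\!]$, binders and unbinders. The binder $(A\triangleright x)\psi$ appends $(A,x)$ to the commitment. The unbinder $(A\ntriangleright x)\psi$ removes the agents of $A$ from the pairs with variable $x$. Both then require the path formula $\psi$ on all outcomes. Sentences are evaluated from the empty commitment. We evaluate formulas at tracks, which is equivalent to shifting the strategies as in [4].

The commitment in force at a subformula depends only on its position in the sentence. We may therefore use the following equivalent syntax:

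$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle x\rangle\!\rangle\varphi\mid\mathbf E_\kappa\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi .$$

Here $\mathbf E_\kappa\psi$ says that some $\kappa$-outcome satisfies $\psi$. We put $\mathbf A_\kappa=\neg\mathbf E_\kappa\neg$, omit an empty $\kappa$, and define $\Diamond$ and $\Box$ as usual.

Indeed, each binder or unbinder is some $\mathbf A_\kappa$. Conversely, one obtains $\mathbf A_\kappa$ by unbinding all current pairs and then binding those of $\kappa$ in order. For empty $\kappa$, one binds the empty coalition to a fresh quantified variable. Both conversions are polynomial and preserve the following measure.

**Definition 2.** The *width* of a commitment is the largest number of its pairs that contain one and the same agent. $\mathrm{USL}_k$ consists of the formulas whose commitments all have width at most $k$. We write $\equiv_k$ for agreement of pointed models on all $\mathrm{USL}_k$ sentences.

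Thus $\mathrm{USL}_1$ is SL with a path quantifier, as in Knight and Maubert [9], read over NATS. **We write SL for $\mathrm{USL}_1$.** It contains the version of SL over NATS used in [4], whose temporal operators are $\mathbf A_\kappa\mathbf X$ and $\mathbf A_\kappa\mathbf U$. On deterministic models, the path quantifier can be eliminated by binding the free agents to fresh strategies.

*Bisimilarity* always refers to the Kripke structure $(M,Succ,v)$. Bisimilar states satisfy the same CTL* formulas. Each state $s$ of a finite model has a characteristic CTL formula $\theta_s$, as in [3]. To construct it, take for each state $u$ a modal formula $\gamma_u$ that specifies $v(u)$ and defines the bisimilarity class of $u$ in this model, and put

$$\theta_s:=\gamma_s\wedge\mathbf A\Box\bigwedge_u\Big(\gamma_u\to\bigwedge_{w\in Succ(u)}\mathbf{EX}\gamma_w\wedge\mathbf{AX}\bigvee_{w\in Succ(u)}\gamma_w\Big).$$

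In any model, $\theta_s$ holds exactly at the states bisimilar to $s$. Indeed, from a state satisfying it, relating each $u$ to the reachable $\gamma_u$-states gives a bisimulation.

**Definition 3.** Fix $k\ge1$. A *$k$-cell* at $s$ is a non-empty intersection of $k$ cells at $s$, not necessarily distinct. Let $\mathcal F$ be a family of sets of states. A state is *pivotal* if some member of $\mathcal F$ meets one of its $k$-cells and is disjoint from another. A state is *live* if it can reach a pivotal state in zero or more steps, and *dead* otherwise.

- When $\mathcal F$ consists of the bisimilarity classes, we say *$k$-live* and *$k$-dead*.
- When $\mathcal F$ is defined by a finite set $\Theta$ of $\mathrm{USL}_k$ sentences, we say *$\Theta$-live* and *$\Theta$-dead*.

A choice is *$k$-mixed* if it contains a $k$-dead state $t$ and a state that is $k$-live or not bisimilar to $t$.

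At a non-pivotal state, every $k$-cell meets every member of $\mathcal F$ that contains a successor.

The possible results of (1) for $(Ag,y_1)\cdots(Ag,y_k)$ are exactly the $k$-cells. Put $\beta_\theta:=\mathbf E_{(Ag,y_1)\cdots(Ag,y_k)}\mathbf X\theta$. The pivotal and live states for $\Theta$ are then defined by the $\mathrm{USL}_k$ sentences

$$\mathsf{pivot}:=\bigvee_{\theta\in\Theta}\big(\langle\!\langle\bar y\rangle\!\rangle\beta_\theta\wedge\langle\!\langle\bar y\rangle\!\rangle\neg\beta_\theta\big),\qquad\mathsf{live}:=\mathbf E\Diamond\,\mathsf{pivot}.$$

In a finite model $\mathcal M$, the two notions of liveness coincide for $\Theta_{\mathcal M}=\{\theta_s:s\in M\}$.

## 3 Comparison with SL

We first translate USL into $\mathrm{USL}_k$ on a large class of models. We then separate the levels, and finally prove the criterion.

The translation needs variables that range over sets of tracks. The difficulty is that one bit must be stored for each of infinitely many tracks simultaneously, while the pivotal states may be arbitrarily far away. In Lemma 1 and Proposition 1, $k$ and $\Theta$ are fixed, and liveness refers to $\Theta$.

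**Lemma 1.** *There are a sentence $\delta$ and a state formula $\mathsf{Set}(\bar z)$ of $\mathrm{USL}_k$ with the following properties in every pointed model. Let $\Gamma$ be the set of live children of the tracks that satisfy $\delta$.*

*(a) At a track that does not satisfy $\delta$, every cell contains all live children.*

*(b) $\mathsf{Set}$ is false at dead tracks under every assignment. For each $Y\subseteq\Gamma$, some assignment makes $\mathsf{Set}$ true on $Y$ and false on $\Gamma\setminus Y$.*

*Proof.* We work in the tree of tracks from the initial state.

*Step 1: pivotal tracks.* A *probe* is a formula $\beta=\mathbf E_{(Ag,y_1)\cdots(Ag,y_l)}\mathbf X\eta$ in which no $y_i$ is free in $\eta$. Fix the values of the other variables. The truth of $\beta$ at $\tau$ then depends only on the moves of $\bar y$ at $\tau$. Call $\tau$ *sensitive* if both truth values are possible.

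Moves at different tracks can be chosen independently. So, as $\bar y$ varies, the formula $\beta^!:=\beta\wedge\langle\!\langle\bar y\rangle\!\rangle\neg\beta$ defines exactly the sets of sensitive tracks. Consequently $P:=\bigvee_{\theta\in\Theta}\beta_\theta^!$, with separate variables in each disjunct, defines exactly the sets of pivotal tracks.

*Step 2: three classes of forks.* For each live non-pivotal track $\tau$, fix a child $g(\tau)$ that is strictly closer to a pivotal descendant. The *lead* of a live track $\tau$ is the finite sequence $\tau,g(\tau),g^2(\tau),\dots$ up to its first pivotal member. The *parity* of a track is the number, modulo 2, of its steps that are not $g$-steps. Parity is constant along a lead.

A *fork* is a non-pivotal track $\tau$ at which some cell omits some live child. Fix such a child $t(\tau)$. Put the fork in $F_2$ if $t(\tau)=g(\tau)$. Otherwise put it in $F_0$ or $F_1$, according to its parity. Let $Z_i$ be the union of the leads of the tracks $t(\tau)$ with $\tau\in F_i$. By construction:

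$(*)$ If a child $\rho$ of $\tau$ is in $Z_i$, then either $\tau\in F_i$ and $\rho=t(\tau)$, or $\tau\in Z_i$ and $\rho=g(\tau)$.

It follows that, for $\tau\in F_i$, the only child of $\tau$ in $Z_i$ is $t(\tau)$. For $i=2$, this holds because $t(\tau)=g(\tau)$. For $i<2$, all members of $Z_i$ have parity $1-i$, so $\tau\notin Z_i$.

*Step 3: defining $Z_i$.* Let $P_i$ be a copy of $P$ on fresh variables, and put

$$\zeta_i:=\mathbf E_{(Ag,z_i)}(\neg\mathsf{pivot}\ \mathbf U\ P_i).$$

Choose an assignment under which:

- $P_i$ defines the pivotal members of $Z_i$;
- at each non-pivotal $\tau\in Z_i$, the cell of $z_i$ contains $g(\tau)$;
- at each $\tau\in F_i\setminus Z_i$, the cell of $z_i$ omits $t(\tau)$.

A track in $Z_i$ satisfies $\zeta_i$, as its lead shows. By $(*)$, no outcome of $(Ag,z_i)$ enters $Z_i$ from outside. So $\zeta_i$ defines exactly $Z_i$. By Step 2, every track in $F_i$ is then sensitive for the probe $\beta_i:=\mathbf E_{(Ag,w_i)}\mathbf X\zeta_i$, where $w_i$ is fresh.

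*Step 4: defining $\delta$.* Let $\Delta$ consist of the pivotal tracks and the forks. Put $Q:=P\vee\beta_0^!\vee\beta_1^!\vee\beta_2^!$, where the disjuncts share no variables. By Steps 1 and 3, $Q$ can define any subset of $\Delta$.

Conversely, suppose that $\beta_i^!$ holds at $\tau$ under some assignment. Then a child of $\tau$ satisfies $\zeta_i$, hence is live, and some cell omits it. So $\tau\in\Delta$. The existential closure $\delta$ of $Q$ therefore defines $\Delta$, which gives (a).

*Step 5: defining $\mathsf{Set}$.* Put $\mathsf{Set}:=\mathbf E(\neg\delta\ \mathbf U\ Q)$. It is false at dead tracks, since all members of $\Delta$ are live.

For $\rho\in\Gamma$, let $N(\rho)$ be the set of tracks that are the first member of $\Delta$ on some branch from $\rho$, counting $\rho$ itself. This set is non-empty because $\rho$ is live. The sets $N(\rho)$ are pairwise disjoint. This is clear for incomparable tracks. If $\rho'\in\Gamma$ properly extends $\rho$, a branch from $\rho$ through $\rho'$ meets $\Delta$ at the parent of $\rho'$ at the latest.

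To obtain (b), let $Q$ define $\bigcup_{\rho\in Y}N(\rho)$. ∎

Call a pointed model *$\Theta$-unmixed* if every choice at a reachable state is of one of two kinds:

- all its states are live; or
- all its states are dead, and all paths from all of them have one and the same trace.

**Proposition 1.** *Fix $Ag$, $k\ge1$ and a finite set $\Theta$ of $\mathrm{USL}_k$ sentences. Every USL sentence can be translated in polynomial time into a $\mathrm{USL}_k$ sentence that is equivalent to it on all $\Theta$-unmixed models, finite or infinite.*

*In particular, USL and SL are equally expressive on the models with the following property: every reachable state can reach a state where some atom takes both values among the successors but is constant on some cell.*

*Proof.* The second statement is the case where $k=1$ and $\Theta$ is the set of literals, since all reachable states are then live.

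For the first statement, we replace each subformula $\mathbf E_\kappa\psi$ with $\kappa=(A_1,x_1)\cdots(A_n,x_n)$ and $n\ge1$, working from the inside out. The letters $Y,Y_j,W_j$ stand for copies of $\mathsf{Set}$ on fresh variables, and $\exists Y$ and $\forall Y$ quantify those variables. Put $W_1:=Y_1$ and

$$\begin{aligned}
\mathsf{cover}_j(Y)&:=\mathbf A_{(A_j,x_j)}\mathbf X(\mathsf{live}\to Y),\\
\mathsf{least}_j&:=\mathsf{cover}_j(Y_j)\wedge\forall Y\big(\mathsf{cover}_j(Y)\to\mathbf{AX}(Y_j\to Y)\big),\\
\mathsf{meet}_j&:=\mathbf{EX}(W_{j-1}\wedge Y_j),\\
\mathsf{step}_j&:=\big(\mathsf{meet}_j\to\mathbf{AX}(W_j\leftrightarrow(W_{j-1}\wedge Y_j))\big)\wedge\big(\neg\mathsf{meet}_j\to\mathbf{AX}(W_j\leftrightarrow W_{j-1})\big).
\end{aligned}$$

The replacement is

$$\begin{aligned}\exists Y_1\cdots\exists Y_n\,\exists W_2\cdots\exists W_n\Big[\ &\mathbf A\Box\Big(\delta\to\bigwedge_{j\ge1}\mathsf{least}_j\wedge\bigwedge_{j\ge2}\mathsf{step}_j\Big)\\ \wedge\ &\mathbf E_{(A_1,x_1)}\Big(\psi\wedge\Box\big((\delta\wedge\mathbf X\,\mathsf{live})\to\mathbf XW_n\big)\Big)\Big].\end{aligned}$$

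It contains $\psi$ once, adds $O(n)$ symbols, and introduces only commitments of width at most $k$. We show that it is equivalent to $\mathbf E_\kappa\psi$ at every track from the initial state, under every assignment.

Consider a track satisfying $\delta$. By Lemma 1(b), $\mathsf{least}_j$ says that the children satisfying $Y_j$ are the live members of $C_j$. The formulas $\mathsf{step}_j$ then say that the children satisfying $W_j$ are the live members of $O_j$. To see this, note that $C_1$ lies in a choice, so it is entirely live or entirely dead. In the first case, the formulas reproduce (1). In the second case, both sets are empty for every $j$. By Lemma 1(b) again, these requirements can be met at all $\delta$-tracks simultaneously.

At a track not satisfying $\delta$, Lemma 1(a) shows that all live children lie in every $C_j$, hence in $O_n$.

The replacement therefore asserts that $\psi$ holds on some outcome of $(A_1,x_1)$ whose steps *to live tracks* all go into $O_n$. Every $\kappa$-outcome is of this kind, since $O_n\subseteq C_1$.

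Conversely, let $\pi$ be such an outcome satisfying $\psi$, and suppose that it is not a $\kappa$-outcome. Its first step outside $O_n$ goes from a track $\tau$ to a dead member of $C_1$. So all paths from this set $C_1$ have the same trace. Replace the part of $\pi$ after $\tau$ by any $\kappa$-outcome from $\tau$. This outcome also passes through $C_1$.

When all paths from a state have the same trace, that trace determines the truth of every state formula there, whatever the assignment. This follows by induction on formulas. The state subformulas of $\psi$ thus keep their values at every position, and the new path is a $\kappa$-outcome satisfying $\psi$. ∎

We turn to the separations. Let $\varphi^\circ$ be the CTL* formula obtained from $\varphi$ by erasing strategy quantifiers and commitments.

**Lemma 2.** *Let $\tau$ end in a $k$-dead state $s$, and fix any assignment.*

*(a) Let $\kappa$ have width at most $k$. Every path from a state bisimilar to $s$, in any model, is bisimilar state by state to some $\kappa$-outcome from $\tau$.*

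*(b) A state formula $\varphi$ of $\mathrm{USL}_k$ holds at $\tau$ if and only if $s\models\varphi^\circ$.*

*Proof.* The set $O_n$ always contains a $k$-cell. Indeed, pick $u\in O_n$, and extend each agent's list of accepted choices to length $k$ with choices containing $u$. These lists form $k$ moves, whose cells have a non-empty intersection inside $O_n$.

So, at $s$ and all its descendants, $O_n$ meets the bisimilarity class of every successor. The outcome in (a) can then be built step by step. Part (b) follows by induction on $\varphi$. The case of $\mathbf E_\kappa$ uses (a) and the invariance of CTL* under bisimulation. ∎

**Lemma 3.** *Let $\mathcal M$ and $\mathcal M'$ share a set $L$ of states, with the same valuation on $L$. Assume that, in both models, the states outside $L$ are $k$-dead and have no successor in $L$.*

*For each $s\in L$, let $f_s$ map the moves of $\mathcal M'$ at $s$ onto those of $\mathcal M$. Assume that, for every commitment of width at most $k$, the results of (1) for any moves of $\mathcal M'$ at $s$ and for their images under $f_s$ satisfy two conditions:*

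- *they contain the same states of $L$;*
- *each state outside $L$ in either result is bisimilar to a state outside $L$ in the other.*

*Then $(\mathcal M,s)\equiv_k(\mathcal M',s)$ for all $s\in L$.*

*Proof.* The empty commitment shows that both models have the same tracks inside $L$. Say that $\alpha$ and $\alpha'$ *match* if $\alpha(x)(\tau)=f_s(\alpha'(x)(\tau))$ for every variable $x$ and every such track $\tau$, where $s$ is its last state. We show by induction that $\mathrm{USL}_k$ state formulas agree on these tracks under matching assignments.

Atoms and Boolean connectives are immediate. For $\langle\!\langle x\rangle\!\rangle$, each strategy on either side has a matching one, because the maps $f_s$ are onto.

For $\mathbf E_\kappa\psi$, take a witnessing outcome on either side. If it stays in $L$, it is also an outcome on the other side. Otherwise, copy it up to its last state in $L$, step to a bisimilar state outside $L$, and continue by Lemma 2(a). The state subformulas of $\psi$ agree inside $L$ by induction, and outside $L$ by Lemma 2(b). ∎

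**Proposition 2.** *For every $k\ge1$, there are two deterministic pointed models, with two agents and $2k+7$ states, that agree on all $\mathrm{USL}_k$ sentences and disagree on the $\mathrm{USL}_{k+1}$ sentence $\omega_k$.*

*Proof.* Both models have a root $r$ and sinks $(j,\varepsilon)$, for $0\le j\le k+2$ and $\varepsilon\in\{0,1\}$. A sink is its own only successor. The atom $p$ holds everywhere except at $e=(0,1)$, and all other atoms are false.

At $r$, agent $b$ chooses a column $\{(j,0),(j,1)\}$. For $J\subseteq\{0,\dots,k+2\}$, let $\mathrm{row}(J)=\{(j,1):j\in J\}\cup\{(j,0):j\notin J\}$. The *main* rows are

$$R_i=\mathrm{row}(\{0,\dots,k+2\}\setminus\{i\})\qquad(1\le i\le k),$$

and the *safe* rows are

$$S_1=\mathrm{row}(\{1,\dots,k,k+1\}),\quad S_2=\mathrm{row}(\{1,\dots,k,k+2\}),\quad S_3=\mathrm{row}(\{1,\dots,k\}).$$

Main rows contain $e$ and safe rows do not. In $\mathcal D'$, agent $a$ may choose any of these rows. In $\mathcal D$, she may choose any except $S_3$. Both models are non-blocking and deterministic.

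*The sentence $\omega_k$ holds in $\mathcal D$.* Its premise means that $y$ selects $S_1$ or $S_2$. If $e\notin O_k$, the conclusion holds. Otherwise only main rows have been accepted, so $O_k$ contains $(k+1,1)$ and $(k+2,1)$. The row of $y$ is then accepted, and it removes $e$.

*The sentence $\omega_k$ fails in $\mathcal D'$.* Let $x_i$ select $R_i$ and let $y$ select $S_3$. The set $R_1\cap\dots\cap R_k$ contains $e$ and is disjoint from $S_3$. So $e$ remains possible.

*The models agree on $\mathrm{USL}_k$.* We apply Lemma 3 with $L=\{r\}$. In a move that uses $S_3$, the map $f_r$ replaces this row by $S_2$ if the column is $k+1$, and by $S_1$ otherwise. It fixes all other moves. Thus it preserves the column and the cell of every move.

The two computations (1) therefore use the same sets $C_j$, except at pairs $(\{a\},x)$ where both use a safe row. If there is no such pair, the results coincide. Otherwise, let $O$ be the common set just before the first such pair. There are three cases.

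- If $e\notin O$, both results consist of $p$-sinks.
- If $O=\{e\}$, both results are $\{e\}$.
- Otherwise, $O$ is column $0$ or an intersection of at most $k-1$ main rows, the empty intersection being $Succ(r)$. So $O$ contains $(0,0)$ or some $(i,1)$ with $1\le i\le k$. These states lie in every safe row. The pair is thus accepted on both sides, and both results consist of $p$-sinks.

Sinks are $k$-dead and all $p$-sinks are bisimilar, so Lemma 3 applies. ∎

This separation also holds against the original SL of [11], where agents may share a strategy. Present both models as concurrent game structures with $k+3$ actions, letting the action for $S_3$ select $S_1$ in $\mathcal D$. Each pair of actions then produces the same trace in both structures. Since only the first step involves a choice, the same SL sentences hold at their roots.

**Proposition 3.** *For every $k\ge1$, there are two finite, strongly connected, one-agent pointed models that agree on $\mathrm{USL}_k$ and disagree on $\psi_k$.*

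*Proof.* The first model has $p$-states $u_0,\dots,u_k$ and $\neg p$-states $w_0,\dots,w_k$. At every state, a choice consists of all states except one $u_i$ and one $w_j$. The second model has the same states, and its only choice is the set of all states. Both start at $u_0$.

In both models, every $k$-cell contains a $p$-state and a $\neg p$-state. States with the same label are bisimilar, so all states are $k$-dead. Lemma 2(b) gives agreement on $\mathrm{USL}_k$.

Clearly $\psi_k$ fails in the second model. In the first, let $x_i$ always exclude $u_i$ and $w_i$. This leaves $\{u_0,w_0\}$, and one further choice can retain either state alone. ∎

We now show that mixed choices are the only obstacle on finite models, and that they always are one.

**Proposition 4.** *Let $k\ge1$ and let $(\mathcal M,s_0)$ be a finite pointed model. The following are equivalent.*

1. *No choice at a reachable state is $k$-mixed.*
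2. *There is a $\mathrm{USL}_k$ sentence true at $s_0$ on whose models USL and $\mathrm{USL}_k$ are equally expressive.*
3. *Every pointed model that agrees with $(\mathcal M,s_0)$ on $\mathrm{USL}_k$ agrees with it on USL.*
4. *Every finite pointed model that agrees with $(\mathcal M,s_0)$ on $\mathrm{USL}_k$ agrees with it on $\mathrm{USL}_{k+1}$.*

*For fixed $k$ and $Ag$, these conditions are decidable in polynomial time.*

*Proof.* Condition 1 is checked by computing bisimilarity, listing the $k$-cells and testing reachability. The implications $2\Rightarrow3\Rightarrow4$ are immediate. From now on, $\mathsf{live}$ refers to $\Theta_{\mathcal M}$.

**$1\Rightarrow2$.** By condition 1, the following sentence holds at $s_0$:

$$\chi:=\mathbf A\Box\bigwedge_{a\in Ag}[\![x]\!]\Big(\mathbf A_{(a,x)}\mathbf X\,\mathsf{live}\ \vee\bigvee_{s\in M}\mathbf A_{(a,x)}\mathbf X(\neg\mathsf{live}\wedge\theta_s)\Big).$$

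Consider a reachable dead state $u$ in any model of $\chi$. Its successors are dead. So each of its choices, and hence each of its $k$-cells, lies in a class defined by some $\theta_s$. Since $u$ is not pivotal, all its successors lie in the same class.

The same holds for all descendants of $u$. By induction on $n$, all states reached from $u$ in exactly $n$ steps are bisimilar. So all paths from $u$ have the same trace, and bisimilar states share it. Every model of $\chi$ is thus $\Theta_{\mathcal M}$-unmixed, and Proposition 1 applies.

**$4\Rightarrow1$.** Suppose that agent $a$ has a $k$-mixed choice at a reachable state, with $t$ as in Definition 3. Let $D$ be the set of $k$-dead states bisimilar to $t$. It is defined in $\mathcal M$ by the $\mathrm{USL}_k$ sentence $d:=\theta_t\wedge\neg\mathsf{live}$. The mixed choice meets both $D$ and its complement.

*Construction.* Let $M'=(M\setminus D)\cup(D\times\{0,\dots,k\})$, with projection $h:M'\to M$ and valuation $v\circ h$. For $c\subseteq M$ and $0\le i\le k$, put

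$$c^i=h^{-1}(c)\setminus(D\times\{i\}).$$

At a state $s'$, the choices of $a$ are all the sets $c^i$ with $c\in Ch(a,h(s'))$. The choices of any other agent $b$ are the sets $h^{-1}(c)$ with $c\in Ch(b,h(s'))$. Fix $s_0'\in h^{-1}(s_0)$.

*Agreement on $\mathrm{USL}_k$.* The map $h$ commutes with the intersection of any family of choices at a state of which at most $k$ belong to $a$. The reason is that one of the $k+1$ indices is excluded by none of them. Also $\bigcup_i c^i=h^{-1}(c)$.

Hence $\mathcal M'$ is non-blocking, $h$ is a bisimulation, and $h$ maps $k$-cells to $k$-cells. In particular, preimages of $k$-dead states are $k$-dead. For a commitment of width at most $k$, moves of $\mathcal M'$ and their projections lead to the same accepted pairs in (1), and $h$ maps one result onto the other.

Apply Lemma 3 to the set $L$ of $k$-live states of $\mathcal M$, and Lemma 2(b) to the remaining states. This gives

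$$(\mathcal M',s')\equiv_k(\mathcal M,h(s'))\quad\text{for all }s'\in M'.$$

In particular, $d$ defines $h^{-1}(D)$ in $\mathcal M'$.

*Disagreement on $\mathrm{USL}_{k+1}$.* Put

$$\begin{aligned}
\mathsf{hit}(\bar x,y)&:=\mathbf E_{(a,x_1)\cdots(a,x_k)(a,y)}\mathbf Xd,\\
\mathsf{sep}(y,y')&:=\langle\!\langle\bar x\rangle\!\rangle\neg\big(\mathsf{hit}(\bar x,y)\leftrightarrow\mathsf{hit}(\bar x,y')\big),\\
\mathsf{split}&:=\langle\!\langle x\rangle\!\rangle\big(\mathbf E_{(a,x)}\mathbf Xd\wedge\mathbf E_{(a,x)}\mathbf X\neg d\big).
\end{aligned}$$

At each state, $\mathsf{sep}$ defines an irreflexive relation on the choices of $a$. We call related choices *separated*. Some reachable state of $\mathcal M$ satisfies $\mathsf{split}$. Let $N$ be the largest number of pairwise separated choices at such a state, attained at $s$ by $e_1,\dots,e_N$. The $\mathrm{USL}_{k+1}$ sentence

$$\xi:=\mathbf E\Diamond\Big(\mathsf{split}\wedge\langle\!\langle y_0\rangle\!\rangle\cdots\langle\!\langle y_N\rangle\!\rangle\bigwedge_{i<j}\mathsf{sep}(y_i,y_j)\Big)$$

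is false at $s_0$. We show that it is true at $s_0'$.

Some $s'\in h^{-1}(s)$ is reachable from $s_0'$, and it satisfies $\mathsf{split}$. The map $e\mapsto e^0$ commutes with intersections. It also preserves and reflects both emptiness and the presence of a $d$-state. So $e_1^0,\dots,e_N^0$ are pairwise separated at $s'$.

Let $c\in Ch(a,s)$ meet both $D$ and its complement. It remains to separate $c^1$ from $e^0$ for every $e\in Ch(a,s)$.

- Suppose that $c\cap e$ is non-empty and disjoint from $D$. Let every $x_i$ select $c^1$. Then $\mathsf{hit}$ is true when $y$ selects $c^1$, and false when $y$ selects $e^0$.
- Suppose that $c\cap e$ is empty or meets $D$. Let $\bar x$ select the $k$ choices $c^i$ with $i\ne1$. Their intersection is $(c\setminus D)\cup((c\cap D)\times\{1\})$. The choice $c^1$ is accepted, because $c\setminus D\neq\emptyset$, and it removes all $d$-states. The choice $e^0$ is either rejected or keeps a $d$-state. So $\mathsf{hit}$ is false for $c^1$ and true for $e^0$.

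Thus $s'$ has $N+1$ pairwise separated choices. So $\xi$ holds at $s_0'$, and condition 4 fails. ∎

For example, a deterministic one-agent model has only singleton choices, so none is mixed. In a strongly connected deterministic model, either all states are $1$-live, or all are $1$-dead and the successors of each state are bisimilar. Again no choice is $1$-mixed. For finite models of either kind, the SL theory therefore determines the USL theory. It follows that Proposition 2 needs two agents, and that its models cannot be strongly connected.

## 4 Conclusion

The separation of [4] is the first step of an infinite strict hierarchy. Every step is witnessed by two finite deterministic models and by a universal next-time sentence without unbinders. For a finite model, mixed choices determine exactly whether the higher levels add information. To our knowledge, the hierarchy, the translation of Proposition 1 and the criterion of Proposition 4 are new.

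The closest earlier work is [4] and its journal successor [5], which also treats model checking. Our statements concern the semantics of [4]. Other logics obtain refinement from non-deterministic strategies [6, 7], and we make no claim about them.

Several ideas used here have precedents. Strategy quantifiers encode propositional quantifiers in [10, 11], and Pshenitsyn [13, Lemma 3.11] uses them to encode sets of successor states. Those reductions use models built or constrained for the purpose, whereas Lemma 1 works in a given model. Storing information about the inner nodes of a tree at the ends of disjoint paths is an idea found in Potthoff and Thomas [12]. Gutierrez et al. [8] observed that strategies over state histories can distinguish bisimilar games.

Two questions remain. The model $\mathcal M'$ in Proposition 4 may be non-deterministic even when $\mathcal M$ is deterministic, and we do not know the exact criterion when both must be deterministic. For infinite models, Proposition 1 gives only a sufficient condition.

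## References

[1] R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.

[2] T. Brihaye, A. Da Costa, F. Laroussinie, N. Markey. ATL with strategy contexts and bounded memory. *LFCS*, 2009.

[3] M. C. Browne, E. M. Clarke, O. Grumberg. Characterizing finite Kripke structures in propositional temporal logic. *Theoret. Comput. Sci.* 59, 1988.

[4] C. Chareton, J. Brunel, D. Chemouil. Towards an Updatable Strategy Logic. *SR*, 2013. arXiv:1303.0795.

[5] C. Chareton, J. Brunel, D. Chemouil. A logic with revocable and refinable strategies. *Inform. and Comput.* 242, 2015.

[6] G. De Giacomo, B. Maubert, A. Murano. Nondeterministic strategies and their refinement in Strategy Logic. *KR*, 2020.

[7] D. Griffith, E. L. Gunter. Strategy Logic extended with refinement, CGS, and nondeterminism. Report, University of Illinois, 2012.

[8] J. Gutierrez, P. Harrenstein, G. Perelli, M. Wooldridge. Nash equilibrium and bisimulation invariance. *Log. Methods Comput. Sci.* 15(3), 2019.

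[9] S. Knight, B. Maubert. Dealing with imperfect information in Strategy Logic. arXiv:1908.02488.

[10] F. Laroussinie, N. Markey. Augmenting ATL with strategy contexts. *Inform. and Comput.* 245, 2015.

[11] F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the model-checking problem. *ACM Trans. Comput. Log.* 15(4), 2014.

[12] A. Potthoff, W. Thomas. Regular tree languages without unary symbols are star-free. *FCT*, 1993.

[13] T. Pshenitsyn. Exact complexity of the satisfiability problem for Strategy Logic. arXiv:2609.16173, 2026.
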